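# PRESCRIBED INERTIAL PARAMETERS IN A BREGMAN FIXED POINT ITERATION: A CHARACTERIZATION OF HILBERT SPACES AND SHARP SUMMABILITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

*The inertial Bregman algorithm of Ceng, Yao and Yin limits its inertial parameters $\epsilon_n$ by an on-line rule. We ask which parameters fixed in advance make its fixed point part converge weakly for all uniformly continuous Bregman relatively nonexpansive mappings with a common fixed point. The space is uniformly convex and uniformly smooth, the duality mapping has gauge $t^{p-1}$, the averaging weights stay away from $0$ and $1$, and $\sup\epsilon_n<1$. For one mapping in dimension at least two, constant positive parameters work if and only if the space is Hilbert and $p=2$. For one mapping in $\ell^p$ with $p>2$, the exact condition is $\sum\epsilon_n^p<\infty$. For two or more mappings, when $p\ge2$ and the duality mapping is weakly sequentially continuous, it is $\sum\epsilon_n<\infty$.*

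**Keywords:** inertial method, on-line rule, Bregman relatively nonexpansive mapping, duality mapping, characterization of Hilbert spaces.

**MSC2020:** 47H09, 47J26, 46C15, 65K15.

## 1. Introduction

Let $E$ be a real uniformly convex and uniformly smooth Banach space, let $1<p<\infty$, and let $J$ be the duality mapping with gauge $t^{p-1}$. A common fixed point of Bregman relatively nonexpansive mappings $S_1,\dots,S_N$ is usually sought by averaging $Jx_n$ and $JS_nx_n$, where $S_n$ runs cyclically through the family. This approach goes back to Reich [16] and to Matsushita and Takahashi [12]. An inertial term is often added. Its size may be limited by an *on-line rule*, which reduces the inertial parameter during the run so that the inertial terms are summable [1, 10].

In Hilbert spaces, suitable constant parameters need no such rule; see Alvarez and Attouch [1], Maulén et al. [13], and Cortild and Peypouquet [9]. Boţ and Nguyen [3] and Boţ et al. [2] used the direction $Sx_n-Sx_{n-1}$ to accelerate the iteration of a nonexpansive mapping $S$, again in Hilbert spaces. In Bregman geometry, extrapolation in the primal variable has been controlled by backtracking [14] or by hybrid and shrinking projections [6, 15, 17].

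Ceng, Yao and Yin [5] proposed an algorithm for variational inequalities and fixed point problems whose inertial step is

$$g_n=J^{-1}\big((1-\epsilon_n)Jx_n+\epsilon_nJ(x_n+S_nx_n-S_nx_{n-1})\big).\tag{1}$$

Here a difference of images is added in $E$, and the outcome is averaged in $E^*$. Their on-line rule forces $\sum\|Jg_n-Jx_n\|<\infty$, so the analysis treats (1) as an error term. It is natural to ask **which sequences $\{\epsilon_n\}$, fixed before the run, can replace this rule.** We have not found this question in the literature.

In this paper we study it for the fixed point part of the algorithm (Algorithm 3.1), with averaging weights bounded away from $0$ and $1$ and with $\sup\epsilon_n<1$. We call the parameters admissible if they give weak convergence to a common fixed point for all uniformly continuous mappings of the class that have one. We prove the following.

1. If $N=1$ and $\dim E\ge2$, constant positive parameters are admissible exactly when $E$ is a Hilbert space and $p=2$ (Theorem 3.2). In every other case, an arbitrarily small constant inertia destroys convergence for some Lipschitz mapping that contracts the Bregman distance to its fixed point.
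2. If $N=1$ and $E=\ell^p$ with $p>2$, the parameters are admissible exactly when $\sum\epsilon_n^p<\infty$ (Theorem 3.3). No monotonicity is assumed.
3. If $N\ge2$, $p\ge2$ and $J$ is weakly sequentially continuous, they are admissible exactly when $\sum\epsilon_n<\infty$ (Theorem 3.4).

We also show that if $J$ is weakly sequentially continuous and the inertial direction is replaced by $JS_nx_n-JS_{n-1}x_{n-1}$, then every constant $\epsilon\in[0,1)$ works with a constant averaging weight (Theorem 3.1). For this we rewrite the method as a mean value process in the sense of Mann [11]. Connections between such processes and inertial methods in Hilbert spaces were studied by Combettes and Glaudin [8].

## 2. Preliminaries

Throughout, $E\neq\{0\}$ is uniformly convex and uniformly smooth, and $1/p+1/q=1$. The mapping $J$ is the gradient of $\|\cdot\|^p/p$ and is a strictly monotone bijection of $E$ onto $E^*$. Both $J$ and $J^{-1}$ are odd and uniformly continuous on bounded sets, and they are positively homogeneous of degrees $p-1$ and $q-1$, respectively (see [7]). The Bregman distance is

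$$D(z,x)=\tfrac1p\|z\|^p-\langle Jx,z\rangle+\tfrac1q\|x\|^p.$$

The function $D(z,\cdot)$ is uniformly continuous on bounded sets. Young's inequality gives

$$\tfrac1{2q}\|x\|^p-C_z\le D(z,x)\le\tfrac2q\|x\|^p+C_z.\tag{2}$$

If $Js=\sum t_iJv_i$ with $t_i\ge0$ and $\sum t_i=1$, direct expansion gives

$$D(z,s)=\sum t_iD(z,v_i)-\sum t_iD(s,v_i).\tag{3}$$

For $x\ne z$,

$$t\mapsto D(z,z+t(x-z))\ \text{ is strictly increasing on }[0,\infty).\tag{4}$$

Indeed, put $x_t=z+t(x-z)$. For $0\le s<t$ we have $D(z,x_t)-D(z,x_s)=D(x_s,x_t)+s\langle Jx_t-Jx_s,x-z\rangle>0$.

For $S:E\to E$, let $\widehat{\rm Fix}(S)$ be the set of weak limits of sequences $\{v_k\}$ with $v_k-Sv_k\to0$. The mapping $S$ is *Bregman relatively nonexpansive* if $\widehat{\rm Fix}(S)={\rm Fix}(S)\neq\emptyset$ and $D(z,Sx)\le D(z,x)$ for all $z\in{\rm Fix}(S)$ and $x\in E$. Given $S_1,\dots,S_N$, we extend the index periodically and put $F=\bigcap_i{\rm Fix}(S_i)$.

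We write $j(t)=|t|^{p-2}t$. The notation $E=\ell^p(I)$ always means that the exponent of the space is also the exponent defining $J$. Then $J$ applies $j$ to each coordinate and is weakly sequentially continuous.

**Lemma 2.1** ([4]). *If $\{x_n\}$ and $\{y_n\}$ are bounded and $D(x_n,y_n)\to0$, then $x_n-y_n\to0$.*

The next lemma is a standard Opial-type argument; compare [5, Lemma 2.5].

**Lemma 2.2.** *Let $J$ be weakly sequentially continuous, and let $S_1,\dots,S_N$ be Bregman relatively nonexpansive with $F\ne\emptyset$. Suppose that $D(z,x_n)$ converges for every $z\in F$, that $x_{n+1}-x_n\to0$, and that $x_n-S_nx_n\to0$. Then $\{x_n\}$ converges weakly to a point of $F$.*

*Proof.* The sequence is bounded by (2). Suppose $x_{n_k}\rightharpoonup z$. For each $i$, we can increase $n_k$ by less than $N$ so that $S_{n_k}=S_i$, and this does not change the weak limit. Hence $z\in F$. If $z'$ is another weak cluster point, then $\langle Jx_n,z-z'\rangle$ converges, because $D(z',x_n)-D(z,x_n)$ does. Passing to the two subsequences gives $\langle Jz-Jz',z-z'\rangle=0$, so $z=z'$. □

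On $\ell^p(I)$ we use the metric $\rho(x,y)=\|\psi(x)-\psi(y)\|_2$, where the Mazur map $\psi(t)=|t|^{p/2}\operatorname{sgn}t$ acts coordinatewise.

**Lemma 2.3.** *Let $E=\ell^p(I)$ with $p\ge2$. There is a constant $C=C(p)$ such that:*

(i) *$C^{-1}\rho(x,y)^2\le D(x,y)\le C\rho(x,y)^2$ and $\|x-y\|^p\le C\rho(x,y)^2$;*

(ii) *for all $x,y,y',z\in E$ and $K>0$,*

$$D(z,x+y-y')-D(z,x)-D(z,y)+D(z,y')\le C(1+K)\big(\rho(x,y)^2+\rho(x,y')^2\big)+CK^{1-p}\|z\|^p.$$

*Proof.* It suffices to treat one coordinate. The three functions

$$|s|^p/p-sj(t)+|t|^p/q,\qquad(\psi(s)-\psi(t))^2,\qquad(|s|+|t|)^{p-2}(s-t)^2$$

are continuous, positively homogeneous of degree $p$, and positive off the diagonal. Near $\pm(1,1)$ each is comparable to $(s-t)^2$. By compactness they are comparable everywhere, which gives (i).

For (ii), let $M=\max\{|x|,|y|,|y'|\}$, which we may assume positive, and let $h\le2M$ be the diameter of $\{x,y,y'\}$. A point of modulus $M$ in this set is at distance at least $h/2$ from another of its points. Hence $M^{p-2}h^2\le C(\rho(x,y)^2+\rho(x,y')^2)$.

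Put $\Delta\varphi=\varphi(x+y-y')-\varphi(x)-\varphi(y)+\varphi(y')$. We claim that

$$\big|\Delta|\cdot|^p\big|\le CM^{p-2}h^2,\qquad|\Delta j|\le CM^{p-3}h^2.$$

If $h\le M/4$, the four points lie in an interval on which the modulus is between $M/2$ and $3M/2$, and we use $|\Delta\varphi|\le h^2\sup|\varphi''|$. If $h>M/4$, we bound the four terms separately. This proves the claim.

The left side of (ii) equals $\frac1q\Delta|\cdot|^p-z\Delta j$. Finally, $M^{p-3}h^2|z|$ is at most $KM^{p-2}h^2$ when $|z|\le KM$, and at most $4K^{1-p}|z|^p$ otherwise. □

**Lemma 2.4.** *Let $z\in E$, and suppose that $z=0$ or $E=\ell^p(I)$. Let $\{x_n\}$ be a sequence of distinct points with $\|x_n\|\to\infty$. Let $\{y_n\}$ satisfy $D(z,y_n)<D(z,x_n)$ and $y_n-x_n\to0$. Then there is a uniformly continuous Bregman relatively nonexpansive mapping $S:E\to E$ with ${\rm Fix}(S)=\{z\}$ and $Sx_n=y_n$ for all $n$.*

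*Proof.* The mapping $Tx=x-(x-z)/(1+\|x-z\|^2)$ is Lipschitz. By (4), $D(z,Tx)<D(z,x)$ for $x\ne z$.

Join $Tx_n$ to $y_n$ by a path $P_n:[0,1]\to E$. If $z=0$, take the straight segment. Otherwise take $P_n(t)=J^{-1}((1-t)JTx_n+tJy_n)$, each coordinate of which is monotone in $t$. In both cases

$$\max_tD(z,P_n(t))<D(z,x_n),\qquad\max_t\|P_n(t)-Tx_n\|\le\|y_n-Tx_n\|\to0.$$

Choose pairwise disjoint balls $B_n$ with centres $x_n$ and radii at most $1$, so small that

$$\sup_{x\in B_n,\ t\in[0,1]}D\big(z,P_n(t)+Tx-Tx_n\big)<\inf_{x\in B_n}D(z,x).\tag{5}$$

Let $\chi_n:E\to[0,1]$ be Lipschitz, equal to $1$ at $x_n$ and to $0$ outside $B_n$. Set

$$Sx=Tx+\sum_n\big(P_n(\chi_n(x))-Tx_n\big).$$

The summands are uniformly continuous, have disjoint supports, and tend to zero uniformly. Thus $S$ is uniformly continuous. Also $Sx_n=y_n$, $Sz=z$ and $D(z,Sx)\le D(z,x)$ for all $x$.

Let $\{v_k\}$ be bounded with $v_k-Sv_k\to0$. This sequence meets only finitely many $B_n$, and by (5) it eventually avoids all of them. Hence $v_k-Tv_k\to0$, which forces $v_k\to z$. So $\widehat{\rm Fix}(S)=\{z\}$. □

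## 3. Main results

We assume that the parameters satisfy the following condition.

(P): There is $a>0$ such that $a\le\beta_n\le1-a$ and $0\le\epsilon_n\le1-a$ for all $n\ge1$.

Put $\gamma_n=(1-\beta_n)\epsilon_n$ and $\kappa_n=(1-\beta_n)(1-\epsilon_n)$. Then $\beta_n+\kappa_n+\gamma_n=1$, $\kappa_n\ge a^2$ and $a\epsilon_n\le\gamma_n\le\epsilon_n$. We omit the index when the parameters are constant.

**Algorithm 3.1.** *Given $x_0,x_1\in E$, compute $g_n$ by (1) and set $x_{n+1}=J^{-1}(\beta_nJS_nx_n+(1-\beta_n)Jg_n)$. Equivalently,*

$$Jx_{n+1}=\beta_nJS_nx_n+\kappa_nJx_n+\gamma_nJ(x_n+S_nx_n-S_nx_{n-1}).\tag{6}$$

This is the algorithm of [5] without the on-line rule, in the case where the feasible set is $E$, both variational inequality operators vanish, and the asymptotically nonexpansive mapping is the identity. In that case every projection in [5] is onto $E$. Our counterexamples therefore apply to the full algorithm once the rule is deleted. They do not contradict the theorem of [5], which assumes the rule.

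**Definition 3.1.** The parameters $(\beta_n,\epsilon_n)$ are *$N$-admissible* if Algorithm 3.1 converges weakly to a point of $F$ for all $x_0,x_1\in E$ and all uniformly continuous Bregman relatively nonexpansive $S_1,\dots,S_N:E\to E$ with $F\neq\emptyset$.

We begin with a variant whose inertial direction is formed in $E^*$.

**Algorithm 3.2.** *Given $x_0,x_1\in E$, put $y_n=S_nx_n$ and*

$$Jx_{n+1}=\beta Jy_n+(1-\beta)\big(Jx_n+\epsilon(Jy_n-Jy_{n-1})\big).$$

**Theorem 3.1.** *Let $J$ be weakly sequentially continuous, and let $S_1,\dots,S_N$ be Bregman relatively nonexpansive with $F\ne\emptyset$. For all $\beta\in(0,1)$ and $\epsilon\in[0,1)$, Algorithm 3.2 converges weakly to a point of $F$.*

*Proof.* Define $m_n$ by $Jx_n=\epsilon Jy_{n-1}+(1-\epsilon)Jm_n$. Substitution gives

$$Jx_{n+1}=(1-\kappa)Jy_n+\kappa Jm_n,\qquad Jm_{n+1}=\beta Jy_n+(1-\beta)Jm_n.$$

Fix $z\in F$. Put $X_n=D(z,x_n)$, $M_n=D(z,m_n)$ and $d_n=(1-\kappa)D(x_{n+1},y_n)+\kappa D(x_{n+1},m_n)$. By (3),

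$$X_{n+1}\le(1-\kappa)X_n+\kappa M_n-d_n,\qquad M_{n+1}\le\beta X_n+(1-\beta)M_n.$$

Therefore $\beta X_{n+1}+\kappa M_{n+1}\le\beta X_n+\kappa M_n-\beta d_n$. So all the sequences are bounded, $\beta X_n+\kappa M_n$ converges, and $d_n\to0$.

Lemma 2.1 gives $x_{n+1}-y_n\to0$ and $x_{n+1}-m_n\to0$. The definition of $m_n$ then gives $m_n-x_n\to0$. Consequently $X_n$ converges, $x_{n+1}-x_n\to0$ and $x_n-y_n\to0$. Lemma 2.2 applies. □

The value $\epsilon=1$ must be excluded: for $N=1$, $S_1x=-x$ and $x_1=-x_0$, the algorithm gives $x_n=(-1)^nx_0$.

If $N=1$ and $J$ is linear, Algorithms 3.1 and 3.2 with constant parameters coincide. The next lemma identifies the obstruction when $J$ is not linear.

**Lemma 3.1.** *Let $\dim E\ge2$ and $0<\kappa<1$. For $u,v\in E$, put $m=J^{-1}(\kappa Ju+(1-\kappa)Jv)$. Suppose that*

$$J(m+u-v)-Ju\in\mathbb R(Jv-Ju)\qquad\text{for all }u,v\in E.\tag{7}$$

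*Then $p=2$ and $E$ is a Hilbert space.*

*Proof.* Fix $\xi,\zeta\in E^*$ with $\zeta\ne0$, and let $\Lambda=J^{-1}(\xi+\mathbb R\zeta)$. By homogeneity,

$$|t|^{1-q}J^{-1}(\xi+t\zeta)\to\pm J^{-1}\zeta\qquad(t\to\pm\infty).\tag{8}$$

So the continuous strictly increasing function $t\mapsto\langle\zeta,J^{-1}(\xi+t\zeta)\rangle$ maps onto $\mathbb R$. Hence $\Lambda$ has a continuous parametrization $G:\mathbb R\to E$ with $\langle\zeta,G(s)\rangle=s$.

For $s<t$, apply (7) with $u=G(s)$ and $v=G(t)$. Then $m=G(r)$ for some $r\in(s,t)$, and $m+u-v\in\Lambda$. Applying $\zeta$ identifies the parameter of the latter point, and we obtain

$$G(t)-G(r)=G(s)-G(s-(t-r)).\tag{9}$$

Suppose $G$ is not affine. Then there are $x^*\in E^*$, an affine real function $\ell$ and numbers $s_0<s_1$ such that $g=\langle x^*,G\rangle-\ell$ vanishes at $s_0$ and $s_1$ and is positive somewhere between them. Let $s$ be the largest maximizer of $g$ on $[s_0,s_1]$, and take $t'$ with $0<t'-s<\min\{s-s_0,s_1-s\}$. Let $t$ be the smallest point of $[s,t']$ with $g(t)\le g(t')$. Since $g(t')<g(s)$, we have $t>s$.

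The function $g$ also satisfies (9). So some $r\in(s,t)$ satisfies

$$g(t)-g(r)=g(s)-g(s-(t-r))\ge0.$$

This contradicts the minimality of $t$. Thus $\Lambda$ is a straight line, and by (8) its direction is $J^{-1}\zeta$.

Now let $\xi,\zeta$ be linearly independent. Then so are $u=J^{-1}\xi$ and $v=J^{-1}\zeta$, and

$$J^{-1}(\xi+\zeta)\in(u+\mathbb Rv)\cap(v+\mathbb Ru)=\{u+v\}.$$

Since $\dim E\geq2$, continuity shows that $J^{-1}$ is additive. Hence $2^{q-1}=2$, so $p=2$. As $J$ is linear, $\|x\|^2=\langle Jx,x\rangle$ satisfies the parallelogram law. □

**Theorem 3.2.** *Let $\dim E\ge2$ and $\beta,\epsilon\in(0,1)$. The constant parameters $(\beta,\epsilon)$ are $1$-admissible if and only if $p=2$ and $E$ is a Hilbert space.*

*In every other case there are $z\in E$, $k<1$ and a Lipschitz mapping $S:E\to E$ with*

$$\widehat{\rm Fix}(S)={\rm Fix}(S)=\{z\},\qquad D(z,Sx)\le kD(z,x)\quad(x\in E),$$

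*such that, for all $(x_0,x_1)$ in a nonempty open set, the sequence of Algorithm 3.1 is bounded, has no weak limit, and satisfies $\inf_n\|x_n-Sx_n\|>0$.*

*Proof.* The Hilbert case follows from Theorem 3.1. In every other case, Lemma 3.1 gives $u,v$ for which $\zeta=J(m+u-v)-Ju$ is not a multiple of $Jv-Ju$. Choose $z_0\in E$ with $\langle Jv-Ju,z_0\rangle=0$ and $\langle\zeta,z_0\rangle=-1$. The function $\phi(x)=\langle Jx-Ju,z_0\rangle$ satisfies

$$\phi(u)=\phi(v)=\phi(m)=0,\qquad\phi(m+u-v)=-1.$$

**Step 1.** *A loop of the iteration.* Put $\Theta(x,y,y')=J^{-1}(\beta Jy+\kappa Jx+\gamma J(x+y-y'))$, so that (6) reads $x_{n+1}=\Theta(x_n,Sx_n,Sx_{n-1})$. For $\sigma>0$, let $u_\sigma=J^{-1}(Ju-\sigma\zeta)$ and $v_\sigma=J^{-1}(Jv-\sigma\zeta)$. Then $\phi(u_\sigma)=\phi(v_\sigma)=\sigma$. Define

$$F_1(x)=\Theta(x,v_\sigma,u),\qquad F_2(x)=\Theta(F_1(x),u_\sigma,v_\sigma),\qquad F_3(x)=\Theta(F_2(x),u,u_\sigma),$$

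and $F_{i+1}(x)=\Theta(F_i(x),u,u)$ for $i\ge3$. Then

$$JF_i(x)-Ju=(1-\beta)^{i-3}(JF_3(x)-Ju)\qquad(i\ge3).\tag{10}$$

We have $\phi(F_1(u))=(1-\kappa)\sigma$. As $\sigma\to0$,

$$F_1(u)\to m,\qquad\phi(F_2(u))\to-\gamma,\qquad\phi(F_3(u))\to-(1-\beta)\gamma.$$

Fix $\sigma$ so small that $\phi(F_2(u))<\phi(F_3(u))<0$. Choose $0<\alpha_1<\alpha_2$ with $(1-\beta)\alpha_2<\alpha_1$ and $-\alpha_2<\phi(F_3(u))<-\alpha_1$. By continuity there is an open ball $B$ centred at $u$ on which

$$\tfrac12(1-\kappa)\sigma\le\phi\circ F_1\le(1-\tfrac\kappa2)\sigma,\qquad\phi\circ F_2\le-\alpha_1,\qquad-\alpha_2\le\phi\circ F_3\le-\alpha_1.$$

Since $F_1(u)\ne u$, we may also require that $B$ and $F_1(B)$ lie in disjoint closed balls. By (10), $F_L(B)\subset B$ for some $L\ge4$. Consider the bounded sets

$$K_0=F_L(B),\qquad K_1=F_1(B),\qquad K_2=\bigcup_{2\le i<L}F_i(B),$$

and the points $y^0=v_\sigma$, $y^1=u_\sigma$, $y^2=u$.

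Put $\theta=(1-\beta)^{L-4}$. By (10), $\phi\le-\theta\alpha_1$ on $K_2$, while $-\theta(1-\beta)\alpha_2\le\phi\le-\theta(1-\beta)\alpha_1$ on $K_0$. Thus the three sets $\phi(K_i)$ are at positive distances from one another, and $\phi(y^i)>\sup_{K_i}\phi$ for each $i$.

**Step 2.** *The mapping.* Since $\phi$ is uniformly continuous on bounded sets, there is $r>0$ such that the open $2r$-neighbourhoods $U_i$ of the sets $K_i$ are disjoint and $\phi(y^i)>\sup_{U_i}\phi$. For $z=Rz_0$ with $R>0$,

$$D(z,y^i)-D(z,x)\le\tfrac1q\|y^i\|^p-R\big(\phi(y^i)-\phi(x)\big).$$

Fix $R$ so large that the right side is at most $-1$ for all $x\in U_i$ and $i=0,1,2$. In particular, $z$ lies in no $U_i$.

Let $\chi_i:E\to[0,1]$ be Lipschitz, equal to $1$ within distance $r$ of $K_i$ and to $0$ outside $U_i$. Set

$$Sx=z+\sum_{i=0}^2\chi_i(x)(y^i-z).$$

By (4), $D(z,Sx)\le D(z,x)-1$ on each $U_i$, and $Sx=z$ elsewhere. Since $D(z,\cdot)$ is bounded on the sets $U_i$, we get $D(z,Sx)\le kD(z,x)$ for some $k<1$. If $\{v_n\}$ is bounded and $v_n-Sv_n\to0$, then

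$$(1-k)D(z,v_n)\le D(z,v_n)-D(z,Sv_n)\to0.$$

Hence $\widehat{\rm Fix}(S)=\{z\}$.

**Step 3.** *The orbit.* Let ${\rm dist}(x_0,K_2)<r$, $x_1\in B$ and ${\rm dist}(x_1,K_0)<r$. These conditions define a nonempty open set of pairs. By construction, $x_{1+i}=F_i(x_1)$ for $1\le i\le L$, and the pair $(x_L,x_{L+1})$ satisfies the same conditions.

The sequence therefore stays in $U_0\cup U_1\cup U_2$ and visits both $B$ and $F_1(B)$ infinitely often. A weak limit would belong to two disjoint closed balls, which is impossible. Finally, $D(z,x_n)-D(z,Sx_n)\ge1$ keeps $\|x_n-Sx_n\|$ away from zero. □

We next determine how fast the inertia must vanish in $\ell^p$. The first lemma allows a further step, such as a projection, after the inertial one.

**Lemma 3.2.** *Let $E=\ell^p(I)$ with $p\ge2$. Assume (P) and $\sum\epsilon_n^p<\infty$. Let $z\in E$ and $\nu>0$, and suppose that for all $n\ge1$,*

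$$Js_n=\beta_nJy_n+\kappa_nJx_n+\gamma_nJ(x_n+y_n-y_{n-1}),$$

$$D(z,y_n)\le D(z,x_n),\qquad D(z,x_{n+1})+\nu D(x_{n+1},s_n)\le D(z,s_n).$$

*Then $D(z,x_n)$ converges, and*

$$\sum_n\big(\|x_n-y_n\|^p+\|x_{n+1}-y_n\|^p+\|x_{n+1}-s_n\|^p\big)<\infty.$$

*Proof.* Put $X_n=D(z,x_n)$, $Y_n=D(z,y_n)$, $G_n=X_n-Y_n\ge0$, $P_n=\max\{X_n-Y_{n-1},0\}$ and

$$r_n=\rho(x_n,y_n)^2+\rho(x_{n+1},y_n)^2+\rho(x_{n+1},s_n)^2.$$

By Lemma 2.3(i) and the triangle inequality for $\rho$, there is $c>0$ such that

$$\beta_nD(s_n,y_n)+\kappa_nD(s_n,x_n)+\nu D(x_{n+1},s_n)\ge cr_n.$$

Let $\eta>0$. Apply (3) and, when $\gamma_n>0$, Lemma 2.3(ii) with $K=\eta/\gamma_n$. Since $Y_n-Y_{n-1}\le P_n$, we obtain for $n\ge2$

$$X_{n+1}\le X_n-\beta_nG_n+\gamma_nP_n-cr_n+e_n,\tag{11}$$

where

$$e_n=C(\gamma_n+\eta)(r_n+r_{n-1})+C\eta^{1-p}\gamma_n^p\|z\|^p.$$

Subtracting $Y_n$ from (11) gives $P_{n+1}\le G_n+\gamma_nP_n+e_n$. Adding $a$ times this inequality to (11), we get

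$$X_{n+1}+aP_{n+1}\le X_n+2\gamma_nP_n-cr_n+2e_n.$$

Take $\eta=c/(16C)$. For large $n$ we have $2\gamma_n\le a/2$ and $2C(\gamma_n+\eta)\le c/4$. The nonnegative quantity $\Phi_n=X_n+aP_n+\frac c4r_{n-1}$ then satisfies

$$\Phi_{n+1}\le\Phi_n-\tfrac a2P_n-\tfrac c2r_n+2C\eta^{1-p}\|z\|^p\gamma_n^p.$$

Hence $\Phi_n$ converges and $\sum(P_n+r_n)<\infty$. So $X_n$ converges, and Lemma 2.3(i) gives the remaining assertion. □

For the converse we use two coordinates. The first oscillates near $0$ with amplitude $\delta$. Each oscillation adds an amount of order $\epsilon_n\delta^{p-1}$ to the Bregman distance and dissipates only $O(\delta^p)$. The second coordinate stores the gain.

**Lemma 3.3.** *Let $E$ be $\mathbb R^2$ with the $\ell^p$ norm, where $p>2$, and let $z=(1,0)$. Assume (P) and $\sum\epsilon_n^p=\infty$. Then there are distinct points $x_n$ and points $y_n$ ($n\ge0$) such that*

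$$Jx_{n+1}=\beta_nJy_n+\kappa_nJx_n+\gamma_nJ(x_n+y_n-y_{n-1})\qquad(n\ge1),\tag{12}$$

*$D(z,y_n)<D(z,x_n)$ for all $n$, $y_n-x_n\to0$, and $\|x_n\|\to\infty$.*

*Proof.* Write $x_n=(u_n,w_n)$ and $y_n=(\bar u_n,\bar w_n)$. We use two small numbers $\eta,\tau\in(0,1)$. The number $\eta$ and the constants $c_0,C,C_1,C_2$ will depend only on $a$ and $p$. The number $\tau$ will be fixed in Step 3.

**Step 1.** *The first coordinate.* The indices with $\epsilon_{n-1}>2\epsilon_n$ contribute at most the fraction $2^{-p}$ to each partial sum of $\sum\epsilon_n^p$. So the series diverges over the remaining indices, and over those of one parity among them. Multiplying by a sequence that tends to zero slowly enough, we obtain numbers $\delta_n$ ($n\ge2$) with

$$0\le\delta_n\le\tau\epsilon_n,\qquad\delta_n\to0,\qquad\sum\delta_n^p=\infty,\qquad\delta_n\delta_{n+1}=0,$$

and with $\epsilon_{n-1}\le2\epsilon_n$ whenever $\delta_n>0$.

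Start with $u_0=\bar u_0=u_1=0$. Given $u_n$ with $n\ge1$, call $n+1$ *active* if $\delta_{n+1}>0$ and $|u_n|\le\eta\delta_{n+1}$. Put $\bar u_n=-\delta_{n+1}$ in that case and $\bar u_n=0$ otherwise. Define $u_{n+1}$ by (12). With

$$R_n=j(u_n+\bar u_n-\bar u_{n-1})-j(u_n)-j(\bar u_n)+j(\bar u_{n-1}),$$

the recursion becomes

$$j(u_{n+1})=j(u_n)+\beta_n\big(j(\bar u_n)-j(u_n)\big)+\gamma_n\big(j(\bar u_n)-j(\bar u_{n-1})\big)+\gamma_nR_n.\tag{13}$$

If neither $n$ nor $n+1$ is active, then $R_n=0$ and $|u_{n+1}|\le\theta|u_n|$, where $\theta=(1-a)^{1/(p-1)}$.

Let $k$ be active. Then $\bar u_{k-2}=\bar u_k=0$, $\bar u_{k-1}=-\delta_k$ and $|u_{k-1}|\le\eta\delta_k$. Hence

$$|R_{k-1}|\le C\eta\delta_k^{p-1},\qquad\big|j(u_k)+(1-\kappa_{k-1})\delta_k^{p-1}\big|\le C\eta\delta_k^{p-1}.\tag{14}$$

We have $a\le1-\kappa_{k-1}\le1-a^2$. So for all sufficiently small $\eta$, $u_k=-\mu\delta_k$ with $\mu$ in a compact subinterval of $(0,1)$ depending only on $a$ and $p$. Because $p>2$,

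$$R_k=\big(\mu^{p-1}+(1-\mu)^{p-1}-1\big)\delta_k^{p-1}\le-c_0\delta_k^{p-1},\qquad c_0>0.\tag{15}$$

Fix $\eta$ so small that also $2C\eta/a\le ac_0/2$, with $C$ as in (14).

Both $|u_k|$ and $|u_{k+1}|$ are at most $\delta_k$. Thus $|u_n|\le\theta^{n-k-1}\delta_k$ if $k$ is the last active index not exceeding $n$, and $u_n=0$ if there is none. It follows that $u_n$ and $\bar u_n$ lie in $[-1,1]$ and tend to zero. Writing $\Sigma_m=\sum_{k\le m,\ k\text{ active}}\delta_k^p$, we also get

$$\sum_{n\le m}\big(|u_n|^p+|\bar u_n|^p\big)\le C(\Sigma_m+1).\tag{16}$$

If $n+1$ is not active, then $\delta_{n+1}\le|u_n|/\eta$. So (16) and $\sum\delta_n^p=\infty$ imply that $\Sigma_m\to\infty$.

**Step 2.** *The second coordinate.* Take $w_1$ large, $\bar w_0=w_1$ and $w_0=w_1+1$. Put $W_n=w_n^p/q$ and $\bar W_n=\bar w_n^p/q$. For $n\ge1$, define $\bar w_n>0$ by requiring

$$D(z,y_n)=D(z,x_n)-\varsigma_n,\qquad0<\varsigma_n\le2^{-n},$$

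and define $w_{n+1}$ by (12). Since $w_{n+1}$ is strictly decreasing in $\varsigma_n$, we can choose $\varsigma_n$ so that $w_{n+1}\notin\{w_0,\dots,w_n\}$. The requirement on $\bar w_n$ means that

$$\sigma_n:=\bar W_n-W_n=j(\bar u_n)-j(u_n)-\omega_n,\qquad\omega_n:=\tfrac1q\big(|\bar u_n|^p-|u_n|^p\big)+\varsigma_n.\tag{17}$$

In particular, $|\sigma_n|\le C_1$ and $\sigma_n\to0$. Since $2p-2\ge p$, we also have $\sigma_n^2\le C(|u_n|^p+|\bar u_n|^p+\varsigma_n)$. Step 3 will show that $W_n$ stays large, so that the construction can be continued.

Put $A_n=W_n-\bar W_{n-1}$, so that $A_1=0$. By (12), $W_{n+1}$ is a positively homogeneous function of degree one of $(W_n,\bar W_n,\bar W_{n-1})$. This function is smooth near $(1,1,1)$, uniformly in the parameters. At that point its value is $1$ and its gradient is $(1-\beta_n,\beta_n+\gamma_n,-\gamma_n)$. So there is $W_*=W_*(a,p)\ge1$ such that, whenever $W_n\ge W_*$ and $|A_n|\le4C_1/a$, the step is well defined and

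$$W_{n+1}=W_n+\beta_n(\bar W_n-W_n)+\gamma_n(\bar W_n-\bar W_{n-1})+e_n,\tag{18}$$

$$|e_n|\le C(\sigma_n^2+A_n^2)/W_n\le\tfrac a2(|\sigma_n|+|A_n|).$$

In this situation $A_{n+1}=\gamma_nA_n-\kappa_n\sigma_n+e_n$, and therefore

$$|A_{n+1}|\le(1-\tfrac a2)|A_n|+2|\sigma_n|\le4C_1/a.$$

Suppose that $W_1,\dots,W_m\ge W_*$. Then (18) holds for $n\le m$. Young's convolution inequality gives $\sum_{n\le m}A_n^2\le C\sum_{n\le m}\sigma_n^2$. Together with (16), this yields

$$\sum_{n=1}^m\big(|e_n|+|\omega_n|\big)\le C(\Sigma_m+1).\tag{19}$$

**Step 3.** *Growth.* Put $H_n=W_n-j(u_n)$ for $n\ge1$, $H_0=H_1$ and $\omega_0=0$. By (17) and the choice of $y_0$, we have $\bar W_n-j(\bar u_n)=H_n-\omega_n$ for all $n\ge0$. Subtracting (13) from (18) gives

$$H_{n+1}-H_n=\gamma_n(H_n-H_{n-1})-\gamma_nR_n+e_n',\qquad|e_n'|\le|e_n|+|\omega_n|+|\omega_{n-1}|.$$

Solving this recursion and summing, we find

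$$H_{m+1}-H_1=\sum_{n=1}^m\Gamma_{n,m}(-\gamma_nR_n+e_n'),$$

where

$$\Gamma_{n,m}=1+\gamma_{n+1}+\dots+\gamma_{n+1}\cdots\gamma_m\in[1,1/a].$$

Let $k\le m$ be active. By (14), (15) and $\epsilon_{k-1}\le2\epsilon_k$, the terms containing $R_{k-1}$ and $R_k$ together contribute at least

$$\Big(ac_0-\frac{2C\eta}a\Big)\epsilon_k\delta_k^{p-1}\ge\frac{ac_0}{2\tau}\,\delta_k^p.$$

The only other possible nonzero term of this kind is the one containing $R_m$ when $m+1$ is active, and it is bounded by a constant. Using (19) and $|j(u_{m+1})|\le1$, we conclude that

$$W_{m+1}\ge W_1+\Big(\frac{ac_0}{2\tau}-C_2\Big)\Sigma_m-C_2.$$

Choose $\tau$ so that the bracket is at least $1$, and choose $W_1\ge W_*+C_2$. Then $W_{m+1}\ge W_*+\Sigma_m$. By induction the construction continues indefinitely, and $W_n\to\infty$. Finally, $\sigma_n\to0$ gives $\bar w_n-w_n\to0$. □

**Theorem 3.3.** *Let $E=\ell^p(I)$, where $p>2$ and $I$ has at least two elements, and assume (P). The parameters are $1$-admissible if and only if*

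$$\sum_n\epsilon_n^p<\infty.$$

*If the series diverges, there are a uniformly continuous Bregman relatively nonexpansive mapping with exactly one fixed point and initial points for which $\|x_n\|\to\infty$.*

*Proof.* Suppose the series converges, and let $S$ be Bregman relatively nonexpansive. Apply Lemma 3.2 with $y_n=Sx_n$ and $s_n=x_{n+1}$ to each $z\in{\rm Fix}(S)$. Then Lemma 2.2 gives weak convergence.

Suppose the series diverges. Place the sequences of Lemma 3.3 in two coordinates of $E$. Lemma 2.4 provides $S$ with $Sx_n=y_n$ for all $n$. By (12), $\{x_n\}$ is the sequence generated by Algorithm 3.1. □

For example, $\epsilon_n=(n+1)^{-s}$ with $s>0$ is $1$-admissible in $\ell^p$, $p>2$, exactly when $s>1/p$.

**Remark 3.1.** Lemma 3.2 also applies when $x_{n+1}$ is obtained from $s_n$ by a bounded number of Bregman projections onto closed convex sets containing $z$. Indeed, a projection $v\mapsto v'$ lowers $D(z,\cdot)$ by at least $D(v',v)$. Lemma 2.3(i) and the triangle inequality for $\rho$ then supply $\nu$. Thus its estimates survive the insertion of half-space cuts such as those used for variational inequalities in [5].

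For $N\ge2$, the value $S_nx_{n-1}$ in (1) is no longer the previous image $S_{n-1}x_{n-1}$. This changes the answer even on the real line.

**Theorem 3.4.** *Let $N\ge2$ and $p\ge2$, let $J$ be weakly sequentially continuous, and assume (P). The parameters are $N$-admissible if and only if $\sum\epsilon_n<\infty$. If the series diverges, there are mappings as in Definition 3.1 and initial points for which $\|x_n\|\to\infty$.*

*Proof.* Suppose $\sum\epsilon_n<\infty$. Let $z\in F$ and $X_n=D(z,x_n)$. By (2),

$$D(z,x_n+S_nx_n-S_nx_{n-1})\le C(1+X_n+X_{n-1}).$$

So (3) and (6) give

$$X_{n+1}\le X_n+C\epsilon_n(1+X_n+X_{n-1})-\beta_nD(x_{n+1},S_nx_n)-\kappa_nD(x_{n+1},x_n).$$

The quantity $1+\max_{i\le n}X_i$ grows at step $n$ by a factor of at most $1+2C\epsilon_n$, so it is bounded. It follows that $X_n$ converges and that the two subtracted terms tend to zero. Lemmas 2.1 and 2.2 give weak convergence.

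Now suppose $\sum\epsilon_n=\infty$. Choose $\delta_n\in(0,1]$ with $\delta_n\to0$ and $\sum\gamma_n\delta_n=\infty$. Fix a unit vector $e$. We construct an orbit $x_n=w_ne$ with $w_0=4$ and $w_1=5$ by prescribing, for $n\ge1$,

$$S_nx_n=(w_n-\varsigma_n)e,\qquad S_nx_{n-1}=(w_{n-1}-\delta_n)e,\qquad0<\varsigma_n\le a2^{-n}.\tag{20}$$

With $d_n=w_n-w_{n-1}$, equation (6) becomes

$$j(w_{n+1})=\beta_nj(w_n-\varsigma_n)+\kappa_nj(w_n)+\gamma_nj(w_n+d_n+\delta_n-\varsigma_n).$$

We choose $\varsigma_n$ so that $w_{n+1}$ differs from all earlier values.

Put $\tau_1=0$ and $\tau_{n+1}=(1-a)\tau_n+\varsigma_n$, so that $\sum\tau_n\le1$. Suppose that $w_n\ge4$ and $d_n\ge-\tau_n$. Then all the arguments of $j$ above are positive. Since $j$ is convex on $[0,\infty)$,

$$d_{n+1}\ge\gamma_n(d_n+\delta_n)-\varsigma_n\ge\gamma_n\delta_n-\tau_{n+1}.$$

By induction, $w_{m+1}\ge4+\sum_{n\le m}\gamma_n\delta_n$ for all $m$. Hence $w_n\to\infty$.

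Because $N\ge2$, formula (20) prescribes each $S_i$ at most once at each point of the orbit. The prescribed values have smaller norm than their arguments, and the displacements tend to zero. Lemma 2.4 with $z=0$ therefore provides the mappings $S_1,\dots,S_N$. □

## 4. Conclusion

Under condition (P), the prescribed parameters that the inertial step (1) tolerates depend on the space and on the number of mappings. For one mapping in dimension at least two, constant inertia is admissible only in Hilbert spaces with $p=2$. For one mapping in $\ell^p$ with $p>2$, the exact condition is $\sum\epsilon_n^p<\infty$. For two or more mappings, under the hypotheses of Theorem 3.4, it is $\sum\epsilon_n<\infty$. When $J$ is weakly sequentially continuous, Algorithm 3.2 needs no decay and evaluates only one mapping per step.

Our convergence theorems concern the fixed point part of the algorithm in [5]. We have not treated its asymptotically nonexpansive mapping or its linesearch beyond Remark 3.1. The exact decay condition for one mapping in other spaces, including $\ell^p$ with $1<p<2$, is not determined here.

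## REFERENCES

[1] *F. Alvarez and H. Attouch*, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal., **9**(2001), 3-11.

[2] *R. I. Boţ, E. Chenchene and J. M. Fadili*, Fast Krasnoselskii–Mann method with overrelaxation and preconditioners, arXiv:2411.18574.

[3] *R. I. Boţ and D.-K. Nguyen*, Fast Krasnosel'skii–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$, arXiv:2206.09462.

[4] *D. Butnariu, A. N. Iusem and E. Resmerita*, Total convexity for powers of the norm in uniformly convex Banach spaces, J. Convex Anal., **7**(2000), 319-334.

[5] *L. C. Ceng, Z. Yao and T. C. Yin*, Inertial Bregman extragradient-like algorithms for variational inequalities and fixed point problems in Banach spaces.

[6] *C. E. Chidume, S. I. Ikechukwu and A. Adamu*, Inertial algorithm for approximating a common fixed point for a countable family of relatively nonexpansive maps, Fixed Point Theory Appl., **2018**(2018), Article number 9.

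[7] *I. Cioranescu*, Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems, Kluwer, Dordrecht, 1990.

[8] *P. L. Combettes and L. E. Glaudin*, Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods, SIAM J. Optim., **27**(2017), 2356-2380.

[9] *D. Cortild and J. Peypouquet*, Krasnoselskii–Mann iterations: inertia, perturbations and approximation, arXiv:2401.16870.

[10] *P. E. Maingé*, Convergence theorems for inertial KM-type algorithms, J. Comput. Appl. Math., **219**(2008), 223-236.

[11] *W. R. Mann*, Mean value methods in iteration, Proc. Amer. Math. Soc., **4**(1953), 506-510.

[12] *S. Matsushita and W. Takahashi*, Weak and strong convergence theorems for relatively nonexpansive mappings in Banach spaces, Fixed Point Theory Appl., **2004**(2004), 37-47.

[13] *J. J. Maulén, I. Fierro and J. Peypouquet*, Inertial Krasnoselskii–Mann iterations, arXiv:2210.03791.

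[14] *M. C. Mukkamala, P. Ochs, T. Pock and S. Sabach*, Convex-concave backtracking for inertial Bregman proximal gradient algorithms in nonconvex optimization, SIAM J. Math. Data Sci., **2**(2020), 658-682.

[15] *M. D. Ngwepe, L. O. Jolaoso, M. Aphane and U. O. Adiele*, An inertial shrinking projection self-adaptive algorithm for solving split variational inclusion problems and fixed point problems in Banach spaces, Demonstr. Math. (2024), DOI: 10.1515/dema-2023-0127.

[16] *S. Reich*, A weak convergence theorem for the alternating method with Bregman distances. In: Theory and Applications of Nonlinear Operators, Marcel Dekker, New York, pp. 313-318, 1996.

[17] *M. O. Uba*, Perturbation-resilient inertial Krasnosel'skii-type hybrid retractions for generalized nonexpansive mappings, arXiv:2606.00528.
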